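\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ox}{\bar{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hd}{\widehat{\partial}}
\newcommand{\td}{\widetilde{\partial}}
\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newenvironment{Proof}{\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{A SHORT PROOF OF THE LIMITING SUBDIFFERENTIAL FORMULA\\ FOR INFIMAL CONVOLUTIONS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent\textbf{Abstract.} We give a short proof of the theorem of Nam and Cuong on the limiting subdifferential of an infimal convolution with a subadditive coercive kernel. The proof rests on two elementary inequalities and one application of Ekeland's principle. It also shows that the kernel need not be continuous and, in finite dimensions, need not be positively homogeneous. An example shows that the one remaining use of completeness cannot be avoided.}

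\medskip
\noindent\textbf{Key words.} infimal convolution, limiting subdifferential, minimal time function, Ekeland's variational principle.\\[1ex]
\textbf{Mathematics Subject Classification:} 49J52, 49J53, 90C31

\section{Introduction}

Let $X$ be a real Banach space with dual $X^*$. We fix a kernel $\ph:X\to[0,\infty)$ and a function $f:X\to(-\infty,\infty]$ with nonempty domain $D:=\dom f$. Their \emph{infimal convolution}, and the set on which it agrees with $f$, are
\[
g(x):=(f\oplus\ph)(x):=\inf\{f(w)+\ph(w-x)\mid w\in X\},\qquad
S_0:=\{x\in X\mid g(x)=f(x)\}.
\]
We assume everywhere below that, for some constants $0\le\ell<m$,
\begin{itemize}
\item[\textbf{(A1)}] $\ph(0)=0$, $\ph(u+v)\le\ph(u)+\ph(v)$, and $\ph(u)\ge m\|u\|$ for all $u,v\in X$;
\item[\textbf{(A2)}] $f$ is lower semicontinuous on $X$, and $|f(a)-f(b)|\le\ell\|a-b\|$ for all $a,b\in D$.
\end{itemize}
For instance, let $f$ be the indicator function of a nonempty closed set. If $\ph$ is the norm, then $g$ is the \emph{distance function} to that set. If $\ph$ is the Minkowski gauge of a closed bounded convex neighborhood of the origin, then $g$ is a \emph{minimal time function}.

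The main theorem of Nam and Cuong \cite[Theorem~5.5]{NC} states that, if $\ph$ is also continuous at $0$ and $\ox\in S_0$, then the limiting subdifferentials satisfy
\[
\partial(f\oplus\ph)(\ox)\subset\partial f(\ox)\cap[-\partial\ph(0)].
\]
It states further that equality holds if, in addition, $\ph$ is positively homogeneous and either $X$ is finite dimensional or $f$ is lower regular at $\ox$. Earlier formulas of this kind concern the distance function \cite{M,T}, its perturbed version \cite{MLY}, and the minimal time function \cite{MN10,MN11}. The Fr\'echet counterpart is due to Nam \cite{Nam}. Later, Ivanov and Thibault \cite{IT1,IT2} studied kernels generated by convex constant dynamics, and Hantoute and Zakaryan \cite{HZ} studied general infimal convolutions at points where the infimum is attained or well-posed.

The only proof known to us of the theorem in this generality is the original one, and our comparison is with that proof. The present argument simplifies it in three places.

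First, \cite{NC} obtains $-x^*\in\partial\ph(0)$ from a separate variational lemma \cite[Lemma~5.3]{NC}, a convergence argument for the points that lemma produces, and the continuity of $\ph$. None of these is needed. If $x^*$ is an $\ve$-subgradient of $g$ at any point, then $-x^*$ is already an $\ve$-subgradient of $\ph$ at the origin.

Second, we locate an approximate minimizer before perturbing it. This removes the auxiliary estimate in \cite[Lemma~5.4]{NC} and the chain of upper limits built on it.

Third, the reverse inclusion in \cite{NC} is deduced from \cite[Theorem~2.3]{Nam}, whose proof is by contradiction, with two sequences and second-order error terms. We prove the same estimate directly, by adding two subgradient inequalities.

The ingredients we keep are known. Inequality \eqref{upper} is in \cite[Proposition~3.2]{NC}, and a form of \eqref{lower} occurs inside the proof of \cite[Theorem~2.3]{Nam}. For gauges, the first observation above corresponds to the support function bounds in \cite[Section~4]{MN11}. The remaining application of Ekeland's principle follows \cite[Theorem~4.3]{MN11} and \cite[Lemma~5.4]{NC}; for the distance function the method goes back at least to Thibault \cite{T}.

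Section~2 fixes the definitions. Section~3 contains the two inequalities, and Section~4 the estimate for Fr\'echet subgradients. The theorem is proved in Section~5. The appendix, which is not used in the proof, shows that the theorem fails in an incomplete normed space.

\section{Preliminaries}

Our terminology is that of \cite{M}. Let $h:X\to(-\infty,\infty]$, $x\in\dom h$, and $\ve\ge0$. The \emph{$\ve$-Fr\'echet subdifferential} is
\[
\hd_\ve h(x):=\Big\{x^*\in X^*\;\Big|\;\liminf_{u\to0}\frac{h(x+u)-h(x)-\la x^*,u\ra}{\|u\|}\ge-\ve\Big\}.
\]
We write $x_k\xrightarrow{h}\ox$ if $x_k\to\ox$ and $h(x_k)\to h(\ox)$. The \emph{limiting subdifferential} $\partial h(\ox)$ at $\ox\in\dom h$ consists of the weak$^*$ limits of sequences $x_k^*\in\hd_{\ve_k}h(x_k)$ with $x_k\xrightarrow{h}\ox$ and $\ve_k\to0$. The function $h$ is \emph{lower regular} at $\ox$ if $\partial h(\ox)=\hd_0h(\ox)$. A convex function is lower regular at every point of its domain \cite[Theorem~1.93]{M}.

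It is convenient to dispense with the lower limit. Write $x^*\in\td_\ve h(x)$ if there is $r>0$ such that
\begin{equation}\label{sub}
h(x+u)\ge h(x)+\la x^*,u\ra-\ve\|u\|\quad\text{whenever }\|u\|\le r.
\end{equation}
Clearly $\td_\ve h(x)\subset\hd_\ve h(x)\subset\td_{\ve'}h(x)$ for $\ve'>\ve$. Hence $x^*\in\partial h(\ox)$ if and only if there are sequences with
\begin{equation}\label{lim}
x_k\xrightarrow{h}\ox,\qquad 0<\ve_k\to0,\qquad x_k^*\xrightarrow{w^*}x^*,\qquad x_k^*\in\td_{\ve_k}h(x_k).
\end{equation}

We use Ekeland's principle \cite{E} in the following standard form.

\begin{Proposition}[Ekeland]\label{ekeland}
Let $(E,d)$ be a complete metric space, let $\psi:E\to(-\infty,\infty]$ be lower semicontinuous and bounded below, and let $\ve,r>0$. If $\psi(u_0)<\inf_E\psi+\ve r$, then there is $v\in\dom\psi$ such that $d(v,u_0)<r$ and $\psi(v)\le\psi(u)+\ve\,d(u,v)$ for all $u\in E$.
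\end{Proposition}

\section{Two Inequalities for Infimal Convolutions}

The first inequality below uses subadditivity, and the second uses the gap between $m$ and $\ell$.

\begin{Lemma}\label{basic}
For all $x,u,w\in X$ and $a\in D$,
\begin{align}
g(x-u)&\le g(x)+\ph(u),\label{upper}\\
f(w)+\ph(w-x)&\ge f(a)+(m-\ell)\|w-a\|-m\|x-a\|.\label{lower}
\end{align}
Moreover, $g$ is real-valued and $S_0=D$.
\end{Lemma}

\begin{Proof}
For \eqref{upper}, add $f(w)$ to $\ph(w-x+u)\le\ph(w-x)+\ph(u)$ and take the infimum over $w$. For \eqref{lower}, add $f(w)\ge f(a)-\ell\|w-a\|$ and $\ph(w-x)\ge m\|w-a\|-m\|x-a\|$. Consequently $f(a)-m\|x-a\|\le g(x)\le f(a)+\ph(a-x)$, so $g$ is finite and $g(a)=f(a)$.
\end{Proof}

\section{Fr\'echet Subgradients of Infimal Convolutions}

Here is a direct proof of Nam's estimate \cite[Theorem~2.3]{Nam}, with the same constant.

\begin{Lemma}\label{frechet}
Let $a\in D$ and $x^*\in\td_\ve f(a)\cap[-\td_\ve\ph(0)]$. Then $x^*\in\td_{(2c+1)\ve}\,g(a)$, where $c:=(m+\|x^*\|)/(m-\ell)$.
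\end{Lemma}

\begin{Proof}
Let $r$ be a radius in \eqref{sub} that works for both subgradients, and let $\|x-a\|\le r/(c+1)$. Since $g(a)=f(a)$, it suffices to show that, for every $w\in X$,
\begin{equation}\label{goal}
f(w)+\ph(w-x)\ge f(a)+\la x^*,x-a\ra-(2c+1)\ve\|x-a\|.
\end{equation}
If $\|w-a\|\ge c\|x-a\|$, then by \eqref{lower} the left side is at least $f(a)+\|x^*\|\,\|x-a\|$, and \eqref{goal} holds. Otherwise $\|w-a\|\le c\|x-a\|\le r$ and $\|w-x\|\le(c+1)\|x-a\|\le r$, so \eqref{sub} gives
\begin{align*}
f(w)&\ge f(a)+\la x^*,w-a\ra-c\,\ve\|x-a\|,\\
\ph(w-x)&\ge\la x^*,x-w\ra-(c+1)\ve\|x-a\|.
\end{align*}
The sum of these inequalities is \eqref{goal}.
\end{Proof}

\section{Limiting Subgradients of Infimal Convolutions}

The following statement contains \cite[Theorem~5.5]{NC}. It omits the continuity of $\ph$ throughout, and the positive homogeneity of $\ph$ in case (i).

\begin{Theorem}\label{main}
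Assume {\rm(A1)} and {\rm(A2)}, and let $\ox\in S_0$. Then
\begin{equation}\label{incl}
\partial(f\oplus\ph)(\ox)\subset\partial f(\ox)\cap[-\partial\ph(0)].
\end{equation}
Equality holds in each of the following cases:
\begin{itemize}
\item[{\rm\bf(i)}] $X$ is finite dimensional;
\item[{\rm\bf(ii)}] $\ph$ is positively homogeneous and $f$ is lower regular at $\ox$.
\end{itemize}
\end{Theorem}

\begin{Proof}
Let $x^*\in\partial g(\ox)$. Take sequences as in \eqref{lim} with $h=g$, and choose radii $0<r_k\le1/k$ such that
\begin{equation}\label{gk}
g(x_k+u)\ge g(x_k)+\la x_k^*,u\ra-\ve_k\|u\|\quad\text{whenever }\|u\|\le r_k.
\end{equation}

\emph{Step 1: $-x^*\in\partial\ph(0)$.} By \eqref{upper} and \eqref{gk},
\[
\ph(u)\ge g(x_k-u)-g(x_k)\ge\la-x_k^*,u\ra-\ve_k\|u\|\quad\text{whenever }\|u\|\le r_k.
\]
Thus $-x_k^*\in\td_{\ve_k}\ph(0)$, and hence $-x^*\in\partial\ph(0)$.

\smallskip
\emph{Step 2: $x^*\in\partial f(\ox)$.} Choose $w_k$ with $f(w_k)+\ph(w_k-x_k)<g(x_k)+\ve_kr_k$. Since $g(x_k)\to g(\ox)=f(\ox)$, inequality \eqref{lower} gives
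\[
(m-\ell)\|w_k-\ox\|\le g(x_k)-f(\ox)+\ve_kr_k+m\|x_k-\ox\|\to0.
\]
On the closed ball $E_k:=\{u\in X\mid\|u\|\le r_k\}$, consider the lower semicontinuous function
\[
\psi_k(u):=f(w_k+u)-\la x_k^*,u\ra+\ve_k\|u\|.
\]
The definition of $g$ gives $f(w_k+u)+\ph(w_k-x_k)\ge g(x_k+u)$. By \eqref{gk} and the choice of $w_k$,
\[
\inf_{E_k}\psi_k\ge g(x_k)-\ph(w_k-x_k)>\psi_k(0)-\ve_kr_k.
\]
Proposition~\ref{ekeland} yields $v_k\in\dom\psi_k$ with $\|v_k\|<r_k$ and $\psi_k(v_k)\le\psi_k(v_k+u)+\ve_k\|u\|$ for all small $u$. Put $a_k:=w_k+v_k\in D$. By the triangle inequality,
\[
f(a_k+u)\ge f(a_k)+\la x_k^*,u\ra-2\ve_k\|u\|\quad\text{for all small }u,
\]
that is, $x_k^*\in\td_{2\ve_k}f(a_k)$. Now $a_k\to\ox$, so $f(a_k)\to f(\ox)$ by (A2). Hence $x^*\in\partial f(\ox)$, which proves \eqref{incl}.

\smallskip
\emph{Step 3: equality.} Let now $x^*\in\partial f(\ox)\cap[-\partial\ph(0)]$. In either case there are $a_k\in D$ and $\ve_k\to0$ such that
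\begin{equation}\label{fixed}
a_k\xrightarrow{f}\ox\qquad\text{and}\qquad x^*\in\td_{\ve_k}f(a_k)\cap[-\td_{\ve_k}\ph(0)].
\end{equation}
Indeed, in case (i) weak$^*$ convergence is norm convergence. Adding $\|x_k^*-x^*\|$ to $\ve_k$ in \eqref{lim}, we may therefore take the sequence of functionals to be constant, both for $f$ and for $\ph$. The base points for $\ph$ may be moved to $0$, because $\ph(u)\ge\ph(z+u)-\ph(z)$ gives $\td_\ve\ph(z)\subset\td_\ve\ph(0)$. The larger of the two tolerances then serves in \eqref{fixed}. In case (ii) the kernel is convex, so both functions are lower regular, and we take $a_k=\ox$ and $\ve_k=1/k$.

By \eqref{fixed} and Lemma~\ref{frechet}, $x^*\in\td_{(2c+1)\ve_k}\,g(a_k)$ with $c$ independent of $k$. Since $g=f$ on $D$, we have $a_k\xrightarrow{g}\ox$. Therefore $x^*\in\partial g(\ox)$.
\end{Proof}

The same argument gives an exact formula in every Banach space, provided the intersection is taken before the limit. As usual, $\Limsup$ denotes the set of sequential weak$^*$ limits.

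\begin{Corollary}
Assume {\rm(A1)} and {\rm(A2)}, and let $\ox\in S_0$. Then
\[
\partial(f\oplus\ph)(\ox)=\Limsup_{a\xrightarrow{f}\ox,\ \ve\downarrow0}\Big(\hd_\ve f(a)\cap[-\hd_\ve\ph(0)]\Big).
\]
\end{Corollary}

\begin{Proof}
As in \eqref{lim}, we may replace $\hd$ by $\td$. Steps 1 and 2 use the same functionals $x_k^*$, which gives the inclusion ``$\subset$''. The converse follows from Lemma~\ref{frechet} and the equality $g=f$ on $D$. The constants $c$ stay bounded because a weak$^*$ convergent sequence in $X^*$ is bounded.
\end{Proof}

\section*{Appendix: The Role of Completeness}

The proof of Theorem~\ref{main} uses completeness in Step 2. The following example shows that some such step is necessary, even for the distance function.

\medskip
\noindent\textbf{Example.} Let $Y\subset\ell^1$ be the subspace of finitely supported sequences, with unit vectors $e_i$. Give $X:=Y\times\R$ the incomplete norm $\max\{\|y\|_1,|t|\}$. Put $A:=\{0\}\cup\{2^{-j}\mid j\ge1\}$ and
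\[
\theta(s):=2\operatorname{dist}(|s|,A)-|s|\quad(s\in\R),\qquad
h(y):=\sum_{i\ge1}\max\{\theta(y_i),-2^{-i}\}\quad(y\in\ell^1).
\]
The function $\theta$ is $3$-Lipschitz, vanishes at $0$, and has a local minimum of value $-2^{-j}$ at $\pm2^{-j}$. Hence $h$ is well defined and $3$-Lipschitz on $\ell^1$, with $h(0)=0$. Let $f$ be the indicator function of the closed subset $\Omega:=\{(y,t)\in X\mid t\ge h(y)\}$ of $X$, and let $\ph$ be the norm. Then (A1) and (A2) hold with $\ell=0$ and $m=1$, and $g$ is the distance to $\Omega$. We claim that
\[
(0,-1)\in\partial g(0)\setminus\partial f(0).
\]

Let $(y,t)\in\Omega$ and $(y^*,s)\in\td_\ve f(y,t)$. Choose $i$ with $y_i=0$. For every $j\ge i$, both points $(y,t)+2^{-j}(\pm e_i,-1)$ lie in $\Omega$. Taking $j$ large in \eqref{sub} gives $\pm\la y^*,e_i\ra-s\le\ve$, and so $s\ge-\ve$. Thus $(0,-1)\notin\partial f(0)$.

Next define $z^k\in\ell^1$ by $z^k_i:=2^{-\max\{i,k\}}$, so that $z^k\to0$. At $z^k$, each summand of $h$ with $i\ge k$ has a global minimum, and each of the finitely many others has a local minimum. Hence there is $0<\rho_k<1/k$ such that $h(y')\ge h(z^k)$ whenever $\|y'-z^k\|_1\le3\rho_k$. Since $Y$ is dense in $\ell^1$, the open set
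\[
U_k:=\{(y,t)\in X\mid\|y-z^k\|_1<\rho_k<h(z^k)-t<2\rho_k\}
\]
is nonempty. Let $(y,t)\in U_k$. Approximating $z^k$ by its truncations gives $g(y,t)\le h(z^k)-t$. Conversely, let $(y',t')\in\Omega$. If $\|y'-z^k\|_1\le3\rho_k$, then $t'-t\ge h(z^k)-t$. If not, then $\|y'-y\|_1>2\rho_k>h(z^k)-t$. Therefore $g(y,t)=h(z^k)-t$ on $U_k$, and $g$ has derivative $(0,-1)$ there. Any choice of points $x_k\in U_k$ satisfies $x_k\xrightarrow{g}0$, so $(0,-1)\in\partial g(0)$. \hfill$\square$

\end{document}
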